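# A dichotomy for exact semidefinite descriptions of convex hulls of graphs and association schemes

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

The study of lower bounds for convex formulations of combinatorial problems began with Yannakakis [17], who showed that symmetric linear programs for the travelling salesman and matching polytopes have exponential size. The symmetry assumption was removed by Fiorini, Massar, Pokutta, Tiwary, and de Wolf [6] and by Rothvoß [15]. Lee, Raghavendra, and Steurer [11] obtained superpolynomial bounds for semidefinite programs. In 2026, exponential semidefinite bounds were proved for perfect matchings by OpenAI [12], and for constraint satisfaction and related problems by Kothari and Lin [9] and by Pelleriti and Pokutta [14].

A uniform way to write many combinatorial problems was studied by de Klerk, de Oliveira Filho, and Pasechnik [8]. One fixes a graph $H$ on $n$ vertices, with adjacency matrix $A$, and asks for a copy of $H$ of maximum weight in a weighted complete graph. This is linear optimization over

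$$\mathcal P(H)=\operatorname{conv}\{P^{\mathsf T}AP : P\text{ is a permutation matrix}\}. \tag{1.1}$$

Cycles give the travelling salesman problem, and balanced complete bipartite graphs give maximum bisection. In [8], semidefinite relaxations of (1.1) are derived from an association scheme or coherent configuration whose span contains $A$. This raises a question about the whole framework: for which $H$ does *some* semidefinite program of moderate size describe $\mathcal P(H)$ exactly?

We answer this question for all graphs, at the level of subexponential size. For a polytope $\mathcal P$, let $\operatorname{sxc}\mathcal P$ be the least $R\ge1$ such that $\mathcal P$ is an affine image of an affine section of the cone of $R\times R$ positive semidefinite matrices. Define $\operatorname{xc}\mathcal P$ in the same way with the cone $\mathbb R^R_+$. Let $\kappa(H)$ be the least number of vertices whose deletion leaves a complete or an edgeless graph.

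**Theorem 1.** *There are absolute constants $c,C>0$ such that, with $\xi=\exp\big(C\sqrt{\ln n}\,(\ln\ln n)^2\big)$, every graph $H$ on a sufficiently large number $n$ of vertices satisfies*

$$2^{\kappa(H)^c/\xi}-1\ \le\ \operatorname{sxc}\mathcal P(H)\ \le\ \operatorname{xc}\mathcal P(H)\ \le\ n^{\kappa(H)+3}.$$

Notice that $\xi=n^{o(1)}$. So for any sequence of graphs, $\mathcal P(H)$ has a semidefinite description of size $2^{n^{o(1)}}$ if and only if $\kappa(H)=n^{o(1)}$, and in that case a linear description of such size exists. No symmetry is assumed, either of the graph or of the description.

For dense graphs we get the right exponent.

**Theorem 2.** *Let $n$ be sufficiently large and $\xi$ as above. If $H$ has an induced subgraph on $N$ vertices with edge density between $(8\ln n)^{-2}$ and $1-(8\ln n)^{-2}$, then $\operatorname{sxc}\mathcal P(H)\ge 2^{N/\xi}-1$.*

Since $\mathcal P(H)$ has at most $n!$ vertices, this gives $\operatorname{sxc}\mathcal P(H)=2^{n^{1+o(1)}}$ whenever the density of $H$ itself lies in this range. Paley graphs are an example.

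The convex hull of a symmetric association scheme $\{A_0,\dots,A_d\}$ is defined in [8] as the convex hull of the tuples $(P^{\mathsf T}A_0P,\dots,P^{\mathsf T}A_dP)$. It projects onto $\mathcal P(H)$, where $H$ is the regular graph with adjacency matrix $A_1$. A regular graph that is neither complete nor edgeless has $\kappa(H)\ge n/2$, so Theorem 1 has the following consequence.

**Theorem 3.** *There is $c'>0$ such that, for all sufficiently large $n$, every semidefinite description of the convex hull of a symmetric association scheme with $n$ points and at least two classes has size at least $2^{n^{c'}}$.*

To our knowledge, such bounds were previously available only for particular families of graphs. For cycles and matchings the known exponents are better than ours. The closest earlier classification is that of Papadimitriou and Yannakakis [13], who studied the computational complexity of optimizing over (1.1) when $H$ is a tree. The vertex cover number also governs the complexity of counting subgraphs, as shown by Curticapean and Marx [5].

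The difficulty with an arbitrary $H$ is that a lower bound needs inequalities valid for all copies of $H$, about which we know almost nothing. We use random weights, whose behaviour on all copies is controlled by counting. In Section 1.3 we show that a small semidefinite description forces some copy to score as well as a pseudodistribution does. In Section 1.4 we show that, for dense graphs, such a copy contains a submatrix of larger truncated nuclear norm than the one we started from. Repeating this step leads to a contradiction. Section 1.5 treats sparse graphs with large degrees, and Section 1.6 treats the remaining graphs by finding faces that project onto perfect matching polytopes.

## 1.2 Preliminaries and notation

Graphs are simple, and $N[y]$ is the closed neighbourhood of $y$. We view a copy of $H$ as a placement of its vertices on $n$ *positions*. Passing to a face or to an affine image does not increase $\operatorname{sxc}$. In particular, $H$ and its complement have the same value of $\operatorname{sxc}\mathcal P$.

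Throughout, $n$ is sufficiently large and implicit constants are absolute. We let $L$ be the power of two with $\ln n\le L<2\ln n$, and we set

$$\tau=L^{-6},\qquad k=\tau^{-20},\qquad B=k^{100},\qquad \ell=\lceil\log_2(1+\operatorname{sxc}\mathcal P(H))\rceil .$$

For vectors or matrices, $\langle U,V\rangle$ is the *average* of the products of corresponding entries, and $\|U\|=\langle U,U\rangle^{1/2}$. For an $s\times t$ matrix, $\|U\|_{\rm op}$ is the spectral norm divided by $\sqrt{st}$. The Frobenius norm $\|\cdot\|_F$ is not normalized.

The *biases* of a random sign vector $z$ are the numbers $\mathbb Ez_i$ and $\mathbb Ez_iz_j$ for $i\ne j$. The vector is *pairwise uniform* if all of them vanish. For the concentration inequalities, the Berry–Esseen theorem, and the Vapnik–Chervonenkis bound used below, see Vershynin [16].

A function on a finite product set has *degree at most $\delta$* if it is a sum of functions of at most $\delta$ coordinates each. A *pseudoexpectation of degree $2\delta$* is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2\delta$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ whenever $g$ has degree at most $\delta$. On the functions of any $\delta$ fixed coordinates it is a true expectation.

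We use three results from the literature. The first combines the factorization theorem of Gouveia, Parrilo, and Thomas with the rescaling theorem of Briët, Dadush, and Pokutta.

**Theorem 4** ([7, 4]). *Let $R=\operatorname{sxc}\mathcal P+1$. Given finitely many points $X_z\in\mathcal P$ and affine functions $g_I\colon\mathcal P\to[0,M]$, there are positive semidefinite $R\times R$ matrices $C_I$ and $F(z)$, of Frobenius norm at most $R\sqrt M$, with $g_I(X_z)=\operatorname{trace}(C_IF(z))$.*

The second is the main theorem of Kothari, Mori, O'Donnell, and Witmer, with their parameters $\tau$ and $\zeta$ equal to $3$ and $1/2$.

**Theorem 5** ([10, Section 2]). *Let $\mathcal S$ be a family of $K$-subsets of $[a]$, where $K\ge3$ and $2K\le\sigma\le a/2$. Suppose that any $j\le2\sigma$ members of $\mathcal S$ cover at least $(K-5/4)j$ elements. For $S\in\mathcal S$, let $Z_S\subseteq\{\pm1\}^S$ contain the support of a pairwise uniform distribution. Then some pseudoexpectation of degree $\sigma/6$ on $\{\pm1\}^a$ gives value $1$ to the indicator of $x_S\in Z_S$ for every $S\in\mathcal S$.*

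The third comes from a recent preprint. It is used only in Section 1.6, so Theorem 2 does not depend on it.

**Theorem 6** ([12]). *For even $m$, the perfect matching polytope of $K_m$ has $\operatorname{sxc}$ at least $2^{\Omega(m)}$.*

## 1.3 Small descriptions and random weights

### 1.3.1 From factorizations to pseudoexpectations

The idea of testing random restrictions of a factorization against pseudoexpectations is due to Lee, Raghavendra, and Steurer [11], and versions of exponential strength appear in [9, 12]. We need large alphabets, and a pseudoexpectation that may depend on the restriction. We therefore include a proof, without claiming novelty for the principle.

Let $\Omega_1,\dots,\Omega_m$ be groups of the form $\mathbb Z_2^r$, each of order at most $k$. Let $z_{j\beta}\in\Omega_j$, for $j\in[m]$ and $\beta\in[B]$, be independent and uniform. A *selection* is a map $I\colon[m]\to[B]$. For a function $F(z)$, let $F_I(y)$ be its expectation given that $z_{j,I(j)}=y_j$ for all $j$.

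**Theorem 7.** *Let $1\le\delta\le m$ and $\lambda=110km/\delta$, and suppose $B\ge2\lambda^2$. Let $F(z)\succeq0$ and $\|F(z)\|_F\le\nu$ for all $z$. Then at least 99% of the selections $I$ have the following property. If $C\succeq0$ and $f=\operatorname{trace}(CF_I)$ has degree at most $2\delta$, then every pseudoexpectation of degree $2\delta$ satisfies $\tilde{\mathbb E}f\ge-10\nu\|C\|_Fe^{-\delta}$.*

*Proof.* For a character $\chi$, let $|\chi|$ be the number of coordinates on which it is nontrivial.

First consider a function $G(y)\succeq0$ of one coordinate, with mean $\bar G$ and variance $v=\mathbb E\|G-\bar G\|_F^2$. Expand its square root as $Z(y)=\sum_\chi\chi(y)Z_\chi$. The block matrix $G'$ with blocks $G'_{\chi\chi'}=\lambda^{(|\chi|+|\chi'|)/2}Z_\chi Z_{\chi'}$ is positive semidefinite, and

$$G(y)=\sum_{\chi,\chi'}\lambda^{-(|\chi|+|\chi'|)/2}\chi(y)\chi'(y)\,G'_{\chi\chi'}. \tag{1.2}$$

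We claim that

$$\|G'\|_F^2\le\|\bar G\|_F^2+2\lambda^2v. \tag{1.3}$$

For independent $y,y'$, put $S=Z(y)+Z(y')$ and $D=Z(y)-Z(y')$. The nonzero eigenvalues of $G'$ are those of $\sum_\chi\lambda^{|\chi|}Z_\chi^2=\bar G+(\lambda-1)N$, where $N=\frac12\mathbb ED^2$.

Since $G(y)-G(y')=\frac12(SD+DS)$ and $\operatorname{trace}SDSD\ge0$, we have $\operatorname{trace}S^2D^2\le2\|G(y)-G(y')\|_F^2$. Since $-S\preceq D\preceq S$, in an eigenbasis of $D$ we have $(S^2)_{ii}\ge S_{ii}^2\ge D_{ii}^2$. Hence

$$\mathbb E\operatorname{trace}D^4\le\mathbb E\operatorname{trace}S^2D^2\le4v,$$

and so $\|N\|_F^2\le v$. The matrix $\frac14(S^2+D^2)=\frac12(G(y)+G(y'))$ has mean $\bar G$ and variance $v/2$. By Cauchy–Schwarz, $\operatorname{trace}\bar GN\le\frac12(2v+\sqrt2\,v)\le2v$. As $4(\lambda-1)+(\lambda-1)^2\le2\lambda^2$, claim (1.3) follows.

Now start with $G=F$ and treat $j=1,\dots,m$ in turn. At step $j$, fix the variables with first index greater than $j$, average over the $z_{j\beta}$ with $\beta\ne I(j)$, and replace the resulting function of $z_{j,I(j)}$ by its matrix $G'$. By orthogonality, the variances $v$ for the $B$ choices of $I(j)$ sum to at most the variance of $G$ in $(z_{j1},\dots,z_{jB})$. So by (1.3), the mean of $\|G\|_F^2$ over the selection and the remaining variables never increases.

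We end with a matrix $G_I\succeq0$ that represents $F_I$ as in (1.2), now with characters of $\prod_j\Omega_j$. For 99% of the selections, $\|G_I\|_F\le10\nu$.

Extend $\tilde{\mathbb E}$ by zero on characters with $|\chi|>2\delta$. By Cauchy–Schwarz, $|\tilde{\mathbb E}\chi|\le1$ for all $\chi$. In the expansion of $\tilde{\mathbb E}f$, the terms with $|\chi|,|\chi'|\le\delta$ form the trace inner product of two positive semidefinite matrices, so their sum is nonnegative. Since $\sum_\chi(e^4/\lambda)^{|\chi|}\le e^{\delta/2}$, the sum of $\lambda^{-|\chi|-|\chi'|}$ over the other pairs is at most $2e^{-3\delta}\le e^{-2\delta}$. These pairs therefore contribute at most $\|C\|_F\|G_I\|_Fe^{-\delta}$ in absolute value. □

### 1.3.2 The value of a table

A *table* is a matrix $T\in[-1,1]^{k\times Q}$. Its *value* is

$$\omega(T)=\max_z\ \mathbb E\max_{o\in[Q]}\ k^{-1/2}\sum_iz_iT(i,o),$$

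where $z$ ranges over random sign vectors whose biases are at most $1/n$ in absolute value. Clearly $0\le\omega(T)\le\sqrt k$.

**Theorem 8.** *Let $h\in\mathbb R^{k\times Q}$ have zero row sums, entries of absolute value at most $k^{1/4}$, and $\|h\|_{\rm op}\le1$. Then $\omega(T)\ge(1-\tau^3)\langle h,T\rangle-\tau$.*

*Proof.* We may assume $\langle h,T\rangle\ge0$. The matrix $K=hh^{\mathsf T}/(kQ)$ satisfies $0\preceq K\preceq\mathrm{Id}$. Let $o\in[Q]$ and $r\in\{\pm1\}^k$ be independent and uniform, and put

$$y=k^{-1/2}h(\cdot,o)+(\mathrm{Id}-K)^{1/2}r.$$

Then $y$ has mean zero and covariance $\mathrm{Id}$, and $\mathbb E\,k^{-1/2}\sum_iy_iT(i,o)=\langle h,T\rangle$. Also $|y_i|\le2\sqrt k$ always.

The matrix $E=\mathrm{Id}-(\mathrm{Id}-K)^{1/2}$ satisfies $E^2\preceq K$, so each of its rows has squared Euclidean length at most $k^{-1/2}$. By Hoeffding's inequality, $\max_i|y_i|\le1+2k^{-1/5}$ except with probability $2k\exp(-k^{1/10}/2)\le n^{-2}$.

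Given $o$ and $r$, choose independent signs $z_i$ with means $y_i/(1+2k^{-1/5})$, or with mean zero in the exceptional event. The biases are at most $4k/n^2$, and the option $o$ earns at least $(\langle h,T\rangle-2k/n^2)/(1+2\tau^4)$ on average. □

### 1.3.3 Patterns and the weight matrix

A *pattern* is a matrix of the form

$$V_{ic}=A(p_i,q_c)-A(p'_i,q_c),$$

where the $p_i,p_i',q_c$ are vertices of $H$. It is *injective* if these vertices are all distinct. Its entries lie in $\{0,\pm1\}$.

Let $V^\circ$ be obtained by subtracting from each row of $V$ its mean. Write its singular value decomposition as $V^\circ=\sum_j\sigma_j\varphi_j\psi_j^{\mathsf T}$, with $\|\varphi_j\|=\|\psi_j\|=1$. Let $V^+$ be the sum of the terms with $\sigma_j>\tau$, and let $V^-=V^\circ-V^+$. Our potential is the truncated nuclear norm

$$\Phi(V)=\sum_{\sigma_j>\tau}\sigma_j+\|V^-\|^2/\tau .$$

Since $\|V^\circ\|\le1$, we have $\|V^\circ\|^2\le\Phi(V)\le1/\tau$. The norms of the rows and columns of $V^\circ$ give

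$$\sum_j\sigma_j^2\varphi_j(i)^2\le1,\qquad\sum_j\sigma_j^2\psi_j(c)^2\le4. \tag{1.4}$$

By Cauchy–Schwarz, the entries of $V^+$ and $V^-$ are at most $2/\tau$ and $4/\tau$ in absolute value, respectively.

Call $a$ *admissible* if $a=\delta k^{42}$ for an integer $\delta\ge\ell k^2$, and put $b=k^4a$. Split $[a]$ into $k$ equal *classes*, and split $[b]$ into *groups* of size $k^2$. Let $W$ be a random $a\times b$ matrix in which each column independently picks one uniform row from each class and puts a uniform sign there. All other entries are zero. Let $S_c$ be the support of column $c$, and write

$$w_c(f)=k^{-1/2}\sum_iW_{ic}f(i),\qquad W(U)=\frac1b\sum_cw_c(U(\cdot,c)).$$

For fixed $f$, the random variable $w_c(f)$ has mean zero and variance $\|f\|^2$.

**Theorem 9.** *For admissible $a$, the following hold with probability $1-o(1)$.*

1. *The supports in any $j\le2a/k^{40}$ groups cover at least $(k^3-5/4)j$ rows. In all but a fraction $1/k$ of the groups, the supports are pairwise disjoint.*
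2. *For every $a\times b$ pattern $V$ and every $U\in\{V,V^\circ,V^-\}$, we have $|W(U)|\le3\sqrt L\,\|U\|+\tau$.*
3. *For every $f\in\mathbb R^a$, the empirical distribution function of $w_1(f),\dots,w_b(f)$ is uniformly within $k^{-3/2}$ of the true one.*

*Proof.* Reveal the rows chosen by $j$ given groups one at a time. Each repeats an earlier row with probability at most $jk^3/a$. So the probability that some $j$ groups have more than $5j/4$ repetitions is at most

$$(ek^2a/j)^j(ek^6j/a)^{5j/4}\le\big(O(k^{-1/2})\big)^j.$$

A given group has a repetition with probability at most $k^6/a$. This proves item 1.

There are at most $n^{2a+b}\le n^{2b}$ patterns. For fixed $U$, the sum $W(U)$ has variance $\|U\|^2/b$, and its independent summands are bounded by $4/(\tau b\sqrt k)$. By Bernstein's inequality, the bound in item 2 fails with probability at most $2e^{-3bL}$.

Half-spaces in $\mathbb R^a$ have Vapnik–Chervonenkis dimension $a+1$. So the expected largest deviation in item 3 is $O(\sqrt{a/b})=O(k^{-2})$. □

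From now on we fix such a matrix $W$ for each admissible $a$.

### 1.3.4 A lower bound on the optimum

Consider variables $x_{i\beta}\in\{\pm1\}$ and $u_{c\beta}\in[Q]$, for $i\in[a]$, $c\in[b]$, and $\beta\in[B]$, where $Q\le k$ is a power of two. A selection $I$ now picks an index $I(i)$ for each row of $W$ and an index $I(c)$ for each column.

**Theorem 10.** *Suppose we are given points $X(x,u)\in\mathcal P(H)$ and a number $\gamma$. Suppose that for each selection $I$ there are an affine function $g_I\colon\mathcal P(H)\to[0,k]$ and tables $T^{I,c}$, with rows indexed by $S_c$, such that*

$$g_I(X(x,u))=\gamma-\frac1{b\sqrt k}\sum_c\sum_{i\in S_c}W_{ic}\,x_{i,I(i)}\,T^{I,c}(i,u_{c,I(c)}). \tag{1.5}$$

*Then $\gamma\ge\frac1b\sum_c\omega(T^{I,c})-4\tau$ for at least 99% of the selections.*

*Proof.* Let $f_I$ be the right-hand side of (1.5), viewed as a function of the $a+b$ selected variables. It has degree at most two. Theorem 4 and averaging over the other variables give $f_I=\operatorname{trace}(C_IF_I)$.

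Apply Theorem 7 with $\delta=a/k^{42}$, for which $\lambda\le220k^{47}$. For 99% of the selections, every pseudoexpectation of degree $2\delta$ satisfies

$$\tilde{\mathbb E}f_I\ge-10\cdot4^\ell ke^{-\delta}\ge-\tau. \tag{1.6}$$

Fix such a selection. For $x\in\{\pm1\}^a$, let

$$M_c(x)=\max_o\ k^{-1/2}\sum_{i\in S_c}W_{ic}x_iT^{I,c}(i,o),$$

and let $u_c(x)$ be a maximizer that depends only on $x_{S_c}$.

Take a group with disjoint supports, let $S$ be their union, and let $\bar\omega$ be the average value of its tables. On the sets $S_c$ choose independent distributions with biases at most $1/n$ and $\mathbb EM_c=\omega(T^{I,c})$. By Hoeffding's inequality, the average of $M_c$ over the group is at least $\bar\omega-\tau$, except with probability $\exp(-k\tau^2/2)\le1/n$. Condition on this event. The biases are then at most $3/n$.

We remove the biases by a standard correction (cf. [1, 2]). Let $Z_S$ be the set on which the group average is at least $\bar\omega-2\tau$. Overwriting one coordinate $x_i$ by $\pm1$, or by $\pm x_j$, gives a distribution on $Z_S$. The bias vectors of these distributions approximate every signed unit vector to within $3/n$ in each coordinate. There are at most $k^6<n/3$ coordinates, so no linear functional is positive on all of these vectors. Hence some mixture of the distributions is pairwise uniform.

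Now apply Theorem 5 to these groups, with $K=k^3$ and $\sigma=a/k^{40}$. The remaining groups change the average by at most $2\sqrt k/k\le\tau$, so

$$\frac1b\sum_c\tilde{\mathbb E}M_c\ge\frac1b\sum_c\omega(T^{I,c})-3\tau .$$

Since $2k\delta\le\sigma/6$, substituting $u_c=u_c(x)$ gives a pseudoexpectation of degree $2\delta$ in $(x,u)$. The result follows from (1.6). □

## 1.4 Dense graphs

The proof of Theorem 2 rests on two estimates. The first says that a small description turns the potential of one pattern into the score of another. The second says that the score of a pattern falls short of its own potential, because its entries take only three values.

### 1.4.1 From potential to score

**Theorem 11.** *Let $a$ be admissible, and let $V$ be an injective pattern with at least $k^{105}a$ rows and at least $k^{105}a$ columns. Then some injective $a\times b$ pattern $V'$ satisfies $W(V')\ge\Phi(V)-9\tau$.*

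*Proof.* Assign to each label $(i,\beta)$ a row of $V$, and to each label $(c,\beta)$ a list of $k$ columns of $V$, uniformly at random and without repetition. Take $Q=k$. The copy $X(x,u)$ is obtained from $H$ as follows. We exchange the two vertices of row $(i,\beta)$ if $x_{i\beta}=-1$, and we exchange the first vertex of list $(c,\beta)$ with its $u_{c\beta}$-th vertex.

Given $I$, let $p_i,p_i'$ be the positions of the selected rows, and let $q_c$ be the first positions of the selected lists. For every copy $X$, the matrix $Y_I(X)$ with entries $X(p_i,q_c)-X(p_i',q_c)$ is an injective pattern. Let $\gamma$ be the maximum of $W$ over injective $a\times b$ patterns, and put $g_I=\gamma-W(Y_I)$. Then $g_I$ takes values in $[0,2\sqrt k]$ and (1.5) holds. For fixed $I$ and $c$, the table $T=T^{I,c}$ is a uniformly random $k\times k$ submatrix of $V$.

Consider

$$h=\sum_{\sigma_j>\tau}\varphi_j\psi_j^{\mathsf T}+V^-/\tau .$$

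It has zero row sums, $\|h\|_{\rm op}\le1$, and $\langle h,V\rangle=\Phi(V)$. By (1.4), its entries are bounded by $M=6/\tau^2$.

Let $h'$ be the submatrix of $h$ corresponding to $T$. Sampling $k$ columns changes each inner product of two rows by an amount with second moment at most $M^4/k$. Bounding the spectral norm by the Frobenius norm, we see that the same holds for the change in $\|h\|_{\rm op}^2$. The same argument applies when we then sample $k$ rows. Moreover, the row means of $h'$ have second moment at most $M^2/k$, and $\langle h',T\rangle$ has mean $\Phi(V)$ and variance at most $2M^2/k$.

So, except with probability $O(\tau^8)$, we have $\|h'\|_{\rm op}\le1+\tau^2$, the vector of row means of $h'$ has norm at most $\tau^2$, and $\langle h',T\rangle\ge\Phi(V)-\tau^2$. In that case, center the rows of $h'$, divide by $1+\tau^2$, and apply Theorem 8. Since $\Phi(V)\le1/\tau$, we get $\omega(T)\ge\Phi(V)-4\tau$.

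With probability $1-o(1)$ over the assignment and $I$, this holds for all but a fraction $\tau^2$ of the columns $c$. Values are nonnegative, so the average value is then at least $\Phi(V)-5\tau$. Some such assignment and selection also satisfy the conclusion of Theorem 10, and thus $\gamma\ge\Phi(V)-9\tau$. □

### 1.4.2 From score to potential

**Theorem 12.** *Every $a\times b$ pattern $V$, with $\rho=\|V^\circ\|$, satisfies*

$$W(V)\le3\sqrt L\,\rho+2\tau\qquad\text{and}\qquad W(V)\le\Phi(V)-\rho/450+8L\tau .$$

*Proof.* All columns of $V-V^\circ$ equal one vector in $[-1,1]^a$, so item 3 of Theorem 9 gives $|W(V-V^\circ)|\le2/k\le\tau$. The first inequality now follows from item 2. For the second we may assume $\rho>0$.

Put $\eta=\|V^-\|$. All sums over $j$ below are restricted to $\sigma_j>\tau$. Define $g_j(c)=w_c(\varphi_j)$ and $\Gamma=\sum_j\sigma_j\varphi_jg_j^{\mathsf T}$. By (1.4) we have $|g_j(c)|\le\sqrt k/\tau$, so item 3 gives $\|g_j\|^2\le1+\tau^2$. Therefore

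$$W(V^+)=\sum_j\sigma_j\langle g_j,\psi_j\rangle\le\sum_j\sigma_j+\tau-\frac12\sum_j\sigma_j\|g_j-\psi_j\|^2\le\sum_j\sigma_j+\tau-\frac{\|\Gamma-V^+\|^2}{2\rho}. \tag{1.7}$$

The last step uses $\sigma_j\le\rho$.

We show that $\Gamma$ is far from $V^\circ$. Write $\Gamma_{ic}=w_c(f_i)$, where $f_i=\sum_j\sigma_j\varphi_j(i)\varphi_j$. By (1.4), the entries of $f_i$ are bounded by $1/\tau$. The numbers $s_i=\|f_i\|$ have mean square $\rho^2-\eta^2$.

Suppose $s_i\ge\tau$. By the Berry–Esseen theorem and item 3, the empirical distribution function of row $i$ of $\Gamma$ is within $O(\tau^8)$ of that of a centered Gaussian of variance $s_i^2$. Row $i$ of $V^\circ$ takes at most three values, and this Gaussian lies within $s_i/10$ of one of them with probability less than $1/4$. So $|\Gamma_{ic}-V^\circ_{ic}|\ge s_i/10$ for at least half of the columns. It follows that

$$\|\Gamma-V^\circ\|^2\ge(\rho^2-\eta^2-\tau^2)/200 .$$

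Hence $r=\|\Gamma-V^+\|$ is at least $\rho/15-2\eta-\tau$, and

$$\frac{r^2}{2\rho}\ge\frac r{15}-\frac\rho{450}\ge\frac\rho{450}-\eta-\tau .$$

Combining this with (1.7) and with item 2 for $V^-$, we get

$$W(V)\le\sum_j\sigma_j-\rho/450+4\sqrt L\,\eta+4\tau.$$

Finally, $4\sqrt L\,\eta\le\eta^2/\tau+4L\tau$. □

### 1.4.3 The iteration

*Proof (Proof of Theorem 2).* Suppose the conclusion fails, so that $N\ge\ell\xi/2$.

We first find a pattern to start from. Call four distinct vertices $p,p',q,q'$ *interacting* if

$$A(p,q)+A(p',q')\ne A(p',q)+A(p,q').$$

Let $v_1,\dots,v_8$ be distinct vertices such that $v_1v_2$ and $v_3v_4$ are edges while $v_5v_6$ and $v_7v_8$ are not. We claim that they include an interacting quadruple. Otherwise $v_1,\dots,v_4$ form a clique and $v_5,\dots,v_8$ form a stable set. Then any two of $A(v_1,v_5)$, $A(v_2,v_6)$, $A(v_3,v_7)$ sum to $1$, which is impossible.

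Eight random distinct vertices of the given subgraph have this form with probability $\Omega(L^{-4})$. So a random quadruple is interacting with probability $\Omega(L^{-4})$. Now $2\|V^\circ\|^2$ is the average of $(V_{ic}-V_{ic'})^2$. Hence some injective pattern $V$ with $\lfloor N/3\rfloor$ rows and columns has $\Phi(V)\ge\|V^\circ\|^2=\Omega(L^{-4})$.

Apply Theorem 11 with the largest possible $a$, and apply both inequalities of Theorem 12 to the resulting pattern $V'$. Since $L\tau=L^{-5}$, we obtain

$$\Phi(V')\ge\Big(1+\frac1{1350\sqrt L}\Big)\Phi(V)-9L\tau\ge\Big(1+\frac1{2000\sqrt L}\Big)\Phi(V).$$

This step divides the smaller dimension of the pattern by at most $2k^{105}$, and it can be repeated as long as that dimension is at least $\ell k^{149}$. After $O(\sqrt L\ln L)$ steps the potential would exceed $1/\tau$. These steps shrink the dimension by a total factor $\exp(O(\sqrt L\ln^2L))$, so all of them can be carried out if the constant $C$ in $\xi$ is large enough. This contradicts $\Phi\le1/\tau$. □

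## 1.5 Sparse graphs with large degrees

A sparse graph need not contain a pattern of large potential. If its degrees are large, however, it contains many induced star forests, and these can serve as tables.

**Theorem 13.** *Suppose that between any two disjoint sets of $s$ vertices of $H$ there are at most $s^2/(2L^2)$ edges. Put $t=s\ell k^{200}$. Then every subgraph of $H$ with $v$ vertices has at most $t^2v$ edges.*

*Proof.* Put $Q=L^2$ and $a=\ell k^{44}$. By averaging, the edge density between disjoint sets of size at least $s$ is at most $1/(2Q)$. If the conclusion fails, some subgraph has minimum degree greater than $t^2$. Let $v$ be its number of vertices.

*The gadgets.* By sampling vertices of this subgraph with probability $1/t$, we find a set $R_0$ of size at most $2v/t$ in which every vertex of the subgraph has at least $t/2$ neighbours. Let $R_1$ consist of $|R_0|$ other vertices of the subgraph. From the remaining ones, discard those adjacent to more than a fraction $1/(2Q)$ of $R_1$. There are fewer than $s$ of these.

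For a remaining vertex $y$, let $N_0(y)$ be its set of neighbours in $R_0$. Fewer than $s$ remaining vertices $y'$ are adjacent to more than a fraction $1/(2Q)$ of $N_0(y)$; call such a pair $\{y,y'\}$ a conflict. By Turán's theorem, any $2sQ$ remaining vertices include $Q$ without a conflict. So we can form at least $v/(2Q)$ disjoint conflict-free lists $g=(y_1,\dots,y_Q)$, which we call *gadgets*.

Pair $R_0$ with $R_1$ by a random bijection. A pair $(p,p')$ is *private* for $y_o\in g$ if $py_o$ is the only edge between $\{p,p'\}$ and $g$. At least half of $N_0(y_o)$ has no other neighbour in $g$, and at least half of $R_1$ has no neighbour in $g$. So with high probability each member of each gadget has at least $t/16$ private pairs.

Give each pair a random label in $[a]\times[B]$. With high probability, the private pairs of each member carry every label. Fix such a pairing and labelling.

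Distribute the $k$ classes of $[a]$ evenly among the options in $[Q]$, and let $o(i)$ be the option of row $i$. For each gadget $g$ and each label $(i,\beta)$, fix a pair $\pi(g,i,\beta)$ with this label that is private for $y_{o(i)}$. Finally, discard at most half of the gadgets and distribute the rest at random among the labels in $[b]\times[B]$, so that each label receives the same number $\mu\ge v/(4QbB)$ of gadgets.

*The inequalities.* Fix a selection $I$. For a copy $X$, a gadget $g$, and a position $y$, let $(p_i,p_i')=\pi(g,i,I(i))$ and put

$$\Lambda_c(X,g,y)=w_c\big((X(p_i,y)-X(p_i',y))_i\big)-\frac{25L}a\sum_i\big(X(p_i,y)+X(p_i',y)\big).$$

Let $\Lambda^I(X)$ be the average of $\Lambda_c(X,g,y_1)$ over all $c$ and all gadgets $g=(y_1,\dots,y_Q)$ labelled $(c,I(c))$. This is a linear function of $X$. We claim that the gadget labels can be chosen so that $\Lambda^I\le1/5$ on $\mathcal P(H)$ for all $I$.

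Let $\phi(g,c)=\max_y\Lambda_c(X,g,y)$. For fixed $g$, the maximizers for $c\in[b]$ define an $a\times b$ pattern $V$, not necessarily injective. By item 2 of Theorem 9,

$$\frac1b\sum_c\phi(g,c)\le3\sqrt L\,\|V\|+\tau-25L\|V\|^2\le\frac1{10}. \tag{1.8}$$

The function $\phi$ is bounded by $k$ in absolute value. It depends only on $I$ and on the vertices placed on $R_0\cup R_1$. Fix these data and $c$. By Hoeffding's inequality for sampling without replacement, the average of $\phi(g,c)$ over the gadgets labelled $(c,I(c))$ exceeds its average over all gadgets by more than $1/10$ with probability at most $\exp(-\mu/(200k^2))$.

There are at most $bB^{a+b}n^{4v/t}\le\exp(5vL/t)$ cases, and $5vL/t<\mu/(200k^2)$. So some labelling has no such deviation, and the claim follows from (1.8).

*The contradiction.* Define $X(x,u)$ by exchanging the vertices of each pair labelled $(i,\beta)$ if $x_{i\beta}=-1$, and by exchanging $y_1$ with $y_{u_{c\beta}}$ in each gadget labelled $(c,\beta)$. Because the chosen pairs are private, the functions $g_I=1/5-\Lambda^I$ satisfy (1.5) with $\gamma=1/5+25L/Q$. In each table, $T(i,o)$ equals $1$ if $o=o(i)$ and $0$ otherwise.

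The matrix $h$ with entries $QT(i,o)-1$ meets the hypotheses of Theorem 8, and $\langle h,T\rangle=1-1/Q$. Thus $\omega(T)\ge1-o(1)$, while $\gamma=1/5+o(1)$. This contradicts Theorem 10. □

## 1.6 Graphs with small average degrees

By Theorem 6 there is an even $m=O(\ell)$, with $m\ge4$, such that no face of $\mathcal P(H)$ projects onto the perfect matching polytope of $K_m$. Let $K$ be obtained by subdividing each edge of $K_m$ twice. It is triangle-free, it has $M=m^2$ vertices and fewer than $2M$ edges, and its perfect matching polytope projects onto that of $K_m$.

Call a graph $G$ *derived* if it is obtained from $H$ by repeatedly deleting either all isolated vertices or all vertices of degree above some threshold. Minimizing or maximizing the sum of the degrees on a set of positions of the right size forces the deleted vertices onto that set. So $\mathcal P(G)$ is a projection of a face of $\mathcal P(H)$. In particular,

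$$\text{no face of }\mathcal P(G)\text{ projects onto the perfect matching polytope of }K. \tag{1.9}$$

### 1.6.1 Nearby vertices of equal degree

Let $G$ be derived, let $d\ge1$, and let $Y$ be the set of vertices of degree $d$ in $G$. The *block* of a pair $\{y,y'\}\subseteq Y$ is $N[y]\cup N[y']$, and its *type* is the number of common neighbours of $y$ and $y'$. A *packing* is a family of pairs with disjoint blocks. Its *profile* is $(n_0,n_1,\dots)$, where $n_j$ counts the pairs of type $j$. Profiles are compared lexicographically.

**Theorem 14.** *If $d$ is the maximum degree of $G$, then $O(Md^5)$ vertices of $Y$ have a neighbour in $Y$.*

*Proof.* Take a packing of adjacent pairs with the largest profile. We show that $n_j<2Md$ for all $j$. This suffices, because both ends of every edge inside $Y$ are within distance two of one of the blocks.

Suppose $n_j\ge2Md$. Leave the blocks of smaller type in place. Among the other positions, choose one *port* for each vertex of $K$, then $d-1-j$ *private* positions for each port, and then $j$ positions for each edge of $K$. Consider the face given by these conditions:

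1. The vertices of the packed pairs of smaller type have the same neighbourhoods as in $G$.
2. Each port has degree $d$ and is adjacent to its private positions.
3. All other neighbours of a port are its neighbours in $K$ or positions of its incident edges.

Suppose that ports $p$ and $q$ are adjacent in a copy on this face. By maximality of the profile, they have at least $j$ common neighbours. As $K$ is triangle-free, these are the $j$ positions of the edge $pq$. This accounts for all $d$ neighbours of $p$. So the ports induce a matching of $K$.

Every perfect matching of $K$ occurs. Indeed, place $M/2$ packed pairs of type $j$ on its edges, their common neighbours on the corresponding edge positions, and their other neighbours on the private positions. Fill the unused edge positions with vertices of the other packed pairs of type $j$. Thus the subface on which the ports induce $M/2$ edges contradicts (1.9). □

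**Theorem 15.** *Suppose that one of the following holds:*

1. *all but at most $f$ vertices of $Y$ have only neighbours of degree greater than $d$;*
2. *$d$ is the maximum degree, and all but at most $f$ vertices of $Y$ have only neighbours of degree less than $d$.*

*Then some set $U$ of $O(d^2(f+M))$ vertices meets the block of every pair in $Y$ of positive type.*

*Proof.* Call the vertices of $Y$ with the stated property *ordinary*. If $|Y|\le f+2Md$, take $U=Y$.

Otherwise consider the sets $Y'\subseteq Y$ with $|Y\setminus Y'|=f+2Md$. Let $Z(Y')$ be the set of vertices outside $Y'$ that have a neighbour in $Y'$. Among all sets $Y'$ maximizing $|Z(Y')|$, and all packings of pairs of positive type inside them, choose a set and a packing with the largest profile. We show that $n_j<f+M/2$ for all $j$. Then the union of $Y\setminus Y'$ and the blocks is the required set $U$.

Suppose $n_j\ge f+M/2$, and choose $M/2$ packed pairs of type $j$ consisting of ordinary vertices. Choose also $j(|E(K)|-M/2)$ ordinary vertices of $Y\setminus Y'$ as *fillers*. Fillers have no neighbour in $Y$, so they lie neither in $Z(Y')$ nor in a block.

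The chosen blocks and the fillers will move, and all other vertices will stay. Rename the positions of the moving vertices as $M$ ports, $d-j$ private positions for each port, and $j$ positions for each edge of $K$. Let $Y''$ consist of the ports and the positions of the staying vertices of $Y'$. Impose these conditions:

1. Every position in $Y''$ has degree $d$.
2. Every edge of $G$ between staying vertices is present.
3. The vertices of the packed pairs of smaller type have the same neighbourhoods as in $G$.
4. Each port is adjacent to its private positions, and otherwise only to positions of its incident edges.

In the second case of the theorem, these conditions define a face. In the first case no vertex of degree less than $d$ moves. We first pass to the face on which these vertices occupy their original set of positions. All other positions then have degree at least $d$, and the conditions again define a face.

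Take a copy on this face. By the choice of $Y'$, we have $|Z(Y'')|\le|Z(Y')|$. The set $Z(Y'')$ contains all private positions. By condition 2, it also contains the positions of all staying vertices of $Z(Y')$. So at most $jM/2$ edge positions are adjacent to a port.

On the other hand, each port is adjacent to exactly $j$ edge positions, and each edge position is adjacent to at most two ports. Hence exactly $jM/2$ edge positions are used, each by both of its ports. In particular, $Y''$ is also a maximizer. By maximality of the profile, two ports with a common neighbour have at least $j$ of them. So for each edge of $K$ either all or none of its positions are used, and the used edges form a perfect matching.

Every perfect matching occurs: place the chosen blocks along its edges, and put the fillers on the unused edge positions. For each edge $pq$ of $K$, record the entry between $p$ and the first position of $pq$. This projection contradicts (1.9). □

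### 1.6.2 Bounding the vertex cover number

**Theorem 16.** *A derived graph of maximum degree at most $\Delta$, where $\Delta\ge1$, has at most $(m\Delta)^{O(1)}$ non-isolated vertices.*

*Proof.* We write $E$ for bounds of the form $(m\Delta)^{O(1)}$. Let $G$ be derived, with $N$ vertices, no isolated vertex, and maximum degree $d\le\Delta$. If $d=1$, then $N\le E$ by Theorem 14.

Suppose $d\ge2$, and let $Y$ be the set of vertices of degree $d$. By Theorems 14 and 15, all but $E$ vertices of $Y$ are at distance at least three from the rest of $Y$. Thus $|Y|\le N/(d+1)+E$, and at most $E$ vertices have two or more neighbours in $Y$.

By Theorem 14, applied to the derived graph induced by the leaves, at most $E$ leaves are adjacent to a leaf. By Theorem 15 for degree one, at most $E$ leaves share their neighbour with another leaf. So deleting $Y$ isolates at most $|Y|+E$ vertices. After deleting these as well, we have a derived graph of smaller maximum degree with at least $N(d-1)/(d+1)-E$ vertices.

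Repeat until the maximum degree is one or no vertex is left. Since

$$\prod_{d=2}^\Delta\frac{d-1}{d+1}=\frac2{\Delta(\Delta+1)},$$

we get $2N/(\Delta(\Delta+1))\le(\Delta+1)E$. □

**Theorem 17.** *Let $D\ge1$, and suppose that every subgraph of $H$ with $v$ vertices has at most $Dv$ edges. Then $H$ has a vertex cover of size $(mD)^{O(1)}\ln n$.*

*Proof.* Let $t$ be a sufficiently large constant power of $mD$. Starting from $H$, delete all vertices of maximum degree as long as the current graph has $e>0$ edges and maximum degree greater than $e/t$. Each step deletes fewer than $2t$ vertices and at least a fraction $1/t$ of the edges. If no edge is left at the end, we have a vertex cover of size $O(t^2\ln n)$.

Otherwise, after deleting isolated vertices, we have a derived graph with $N$ vertices whose degrees lie between $1$ and $DN/t$. At least half of its vertices have degree at most $4D$. So for some $d\le4D$, the set $Y$ of vertices of degree $d$ has size at least $N/(8D)$.

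Call a vertex *high* if its degree exceeds $64D^2$. There are at most $N/(32D)\le|Y|/4$ high vertices. By Theorem 16, applied after deleting them, all but $f=(mD)^{O(1)}$ vertices of $Y$ have only high neighbours. Let $U$ be the set given by Theorem 15.

The number of $y\in Y$ that are exceptional, or for which $N[y]$ meets $U$, is at most $(f+2|U|)DN/t\le|Y|/2$. Two of the other vertices of $Y$ must share a high neighbour. Their block avoids $U$, a contradiction. □

## 1.7 The dichotomy

*Proof (Proof of Theorem 1).* Put $s=\lceil\ell\xi\rceil$. Suppose that $H$ and its complement both violate the hypothesis of Theorem 13. The union of the four witnessing sets has between $2s$ and $4s$ vertices, and its edge density lies between $1/(16L^2)$ and $1-1/(16L^2)$. This contradicts Theorem 2.

So, after complementing if necessary, Theorem 13 applies to $H$. Theorem 17, with $D=(s\ell k^{200})^2$ and $m=O(\ell)$, now gives $\kappa(H)\le(\ell\xi)^{O(1)}$. Since $\ell\le2\log_2(1+\operatorname{sxc}\mathcal P(H))$, this is the lower bound.

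For the upper bound we may assume that $H$ has a vertex cover of size $\kappa=\kappa(H)$. Once the positions of the cover are fixed, the adjacency matrix is an affine function of the permutation matrix that places the other vertices. So $\mathcal P(H)$ is the convex hull of at most $n^\kappa$ affine images of a Birkhoff polytope. The formulation of Balas [3] for the convex hull of a union describes it with at most $n^\kappa(n^2+1)$ inequalities. □

## 1.8 Conclusion

The graphs whose convex hull has an exact semidefinite description of size $2^{n^{o(1)}}$ are those that become complete or edgeless after the deletion of $n^{o(1)}$ vertices. For large symmetric association schemes with at least two classes, no strengthening of the relaxations of [8] that has polynomial size can be exact.

Several questions remain. We have not optimized the exponent $c$, and we do not know whether every nontrivial association scheme requires size $2^{\Omega(n)}$. Replacing $\xi$ by a power of $\ln n$ would characterize the graphs with descriptions of quasi-polynomial size. Finally, our theorems concern exact descriptions, and they do not determine how well a small relaxation can approximate $\mathcal P(H)$ for a given $H$.
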